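# Optimal dynamic regret for control of dynamical systems from cost measurements alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an unknown dynamical system can be controlled when the controller observes only the cost it incurs. The system is stable but may be nonlinear, the cost may be economic, and both may change over time with unknown total variation $V$. We give a randomized algorithm that uses no model, no prerecorded data and no gradients. For $m$ inputs and horizon $T$, its expected regret against the best input sequence in hindsight is $O(V(m+\log\log(T/V)))$. A matching lower bound holds even for static linear plants with a measured output and a known cost function. Deterministic controllers cannot do better than order $V^{2/3}T^{1/3}$.

## I. INTRODUCTION

Controllers built from online convex optimization (OCO) can follow cost functions that change without warning. They are judged by dynamic regret, the cost paid in excess of the best input sequence in hindsight. Nonhoff and Müller [1] showed that this does not require a model. For a linear time-invariant (LTI) system, one persistently exciting trajectory and the fundamental lemma [2] suffice for regret linear in the path length of the minimizers. They left noisy data and economic costs open. Economic costs and online measurement noise are treated in [3], with the optimal steady states as the benchmark. Constraints and disturbances are treated in [4] using a model. All these schemes evaluate gradients of the cost, and the data-driven ones need exact data from a plant that never changes afterwards.

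A controller without such information has to probe the plant during operation, as in extremum seeking [5]. Persistent probing has a persistent cost, but a controller that stops probing may miss a change of the optimum. Convergence has been studied for dithers that decay on a schedule [6] or adaptively [7]. The finite-time bound for model-free feedback optimization in [8] contains a nonvanishing term caused by plant transients. Closest to our setting are the direct search methods of Robert and Bianchin [9], [10], which use prescribed probing radii. For a static strongly convex problem with $m$ inputs, variation $V$ and horizon $T$, their estimates give regret $O(\sqrt{mVT})$ if the radius is tuned to $V$ and $T$. Adaptive probing is left open in [10].

In static OCO with smooth and strongly convex costs, regret $O(V)$ is known under gradient feedback [11]. With one noisy function value per step, the optimal rate is $V^{1/3}T^{2/3}$ [12], [13]. With finitely many actions, even exact values leave a regret of order $\sqrt{VT}$ [14]. We know of no published bound in terms of $V$ that uses one function value per step and avoids a power of $T$.

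We show that the horizon need only enter through $\log\log T$, even for nonlinear time-varying dynamics. There are three main results. First, we turn the data-based description of steady states in [1, Lemma 1] into an online estimator, which recovers the steady-state cost to second order from a transient of fixed length. Second, we couple it with a probing amplitude equal to the square root of the last observed response. This gives regret $O(V(m+\log\log(T/V)))$ against the optimal trajectory in hindsight, without knowledge of $V$ or $T$. Third, we prove that this rate is optimal in $V$, $m$ and $T$ simultaneously, and that it cannot be attained without randomization.

Several ingredients have precedents. The estimator is a constrained form of Shanks' extrapolation [15], [16], and extrapolation was applied to extremum seeking in [17]. The update of the operating point is a random direct search step [18], [9]. Square-root dither amplitudes appear in [19], where the optimal cost value is known. Rotated costs are a standard tool in economic model predictive control [20], and repeated squaring produces a $\log\log T$ regret in posted pricing [21].

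Section II describes the problem and Section III the algorithm. Section IV states the upper and lower bounds, Section V applies them to the systems of [1], and Section VI discusses limitations. The proofs of the lemma and both theorems are collected in the Appendix.

*Notation:* The integers in $[a,b]$ form the set $\mathbb I_{[a,b]}$. We write $\|\cdot\|$ for the Euclidean and the induced norm, $\mathbb B_r^n$ for the closed ball of radius $r$ in $\mathbb R^n$, and $\Pi$ for the projection onto $\mathbb B_1^m$. The vector of ones is $1_n$, the first unit vector is $e_1$, and $\partial f$ is the Jacobian of $f$. For a scalar sequence $y=(y_0,y_1,\dots)$, $H_L(y)$ is the Hankel matrix with $L$ rows and entries $y_{i+j}$, and $(\sigma y)_j=y_{j+1}$. Finally, $\log^+r=\log\max\{1,r\}$ and $\Lambda(r)=\log\log(e^e+r)\ge1$.

## II. SETTING

The plant and its stage cost are
$$x_{t+1}=f_t(x_t,u_t),\qquad c_t=\ell_t(x_t,u_t),\tag{1}$$
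where $z_t=(x_t,u_t)$ lies in $\mathcal Z=\mathcal X\times\mathcal U$, with $\mathcal X=\mathbb B_1^n$ and $\mathcal U=\mathbb B_2^m$. The radii are a matter of scaling. A plant of lower order can be padded with zero states, so $n$ is only an upper bound on the order.

The sequence $(f_t,\ell_t)$ and the state $x_0\in\mathcal X$ are unknown and fixed in advance. At time $t$ the controller chooses $u_t$ and then observes only the number $c_t$. Its performance is compared with
$$J^*=\min_{u\in\mathcal U^T}\ \sum_{t=0}^{T-1}\ell_t(x_t,u_t)\quad\text{s.t. (1)}.\tag{2}$$
As in [12], change over time is measured in the supremum norm:
$$d_t=\max_{z\in\mathcal Z}\big(\|f_{t+1}(z)-f_t(z)\|+|\ell_{t+1}(z)-\ell_t(z)|\big),\qquad V_T=\sum_{t=0}^{T-2}d_t.\tag{3}$$

*Remark 1:* Disturbances are part of $f_t$. Additive measurement errors can be absorbed into $\ell_t$ without changing the regret. Both therefore count towards $V_T$. The path length of the minimizers cannot replace $V_T$ when only costs are measured, since noisy values force a regret of order $\sqrt T$ even for a fixed quadratic cost [22].

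**Assumption 1:** There are $\rho\in(0,1)$ and $l\ge1$ such that, for all $t$, $f_t(\mathcal Z)\subseteq\mathcal X$ and $\|\partial_xf_t\|\le\rho$ on $\mathcal Z$. Moreover, $\ell_t$, $\nabla\ell_t$ and $\partial f_t$ are bounded by $l$, and $\nabla\ell_t$ and $\partial f_t$ are $l$-Lipschitz on $\mathcal Z$.

The state is never measured, so it is enough that this holds in some fixed coordinates. We call the time-invariant system $(f_t,\ell_t)$ the system *frozen* at $t$. It has a unique steady state $\pi_t(u)$ for each constant input $u$, with cost $\Phi_t(u)=\ell_t(\pi_t(u),u)$.

**Assumption 2:** There are $\mu>0$ and $\eta_t\in\mathbb B_1^m$ such that, for all $t$ and $u\in\mathcal U$,
$$\tfrac\mu2\|u-\eta_t\|^2\le\Phi_t(u)-\Phi_t(\eta_t)\le\tfrac1{2\mu}\|\nabla\Phi_t(u)\|^2,\tag{4}$$
and $u^\top\nabla\Phi_t(u)\ge0$ whenever $\|u\|\ge1$.

This holds if $\Phi_t$ is $\mu$-strongly convex and the input is scaled so that $\|\nabla\Phi_t(0)\|\le\mu$. It also admits nonconvex costs. We write $\Phi_t^*=\Phi_t(\eta_t)$, $\theta_t=\pi_t(\eta_t)$, and $\zeta_t=(\theta_t,\eta_t)$ for the optimal steady state. The cost may be economic, that is, $\zeta_t$ need not minimize $\ell_t$.

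The next assumption is used only for the comparison with (2).

**Assumption 3:** For all $t$ and $P\ge1$, every $P$-periodic trajectory in $\mathcal Z$ of the system frozen at $t$ satisfies
$$\sum_{j=0}^{P-1}\big(\ell_t(z_j)-\Phi_t^*\big)\ge\frac\mu2\sum_{j=0}^{P-1}\|u_j-\eta_t\|^2.$$

*Remark 2:* Assumption 3 says that steady-state operation is optimal with a quadratic margin. It follows from strict dissipativity with such a margin and any storage function, compare [23]. Some condition of this kind is needed: if a periodic orbit is cheaper than $\zeta_t$, then settling at a steady state causes linear regret.

## III. ALGORITHM

In [1, Lemma 1], a steady state is recognized as a constant sequence in the column span of a Hankel matrix of offline data. We apply this idea to the measured costs and bound the coefficients.

**Definition 1:** A sequence $y=(y_0,\dots,y_{3n})$ has *steady-state value* $\varphi$ with *residual* $r$ if some $\alpha\in\mathbb R^{n+1}$ satisfies
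$$\|H_{2n+1}(y)\alpha-\varphi1_{2n+1}\|_\infty\le r,\qquad1_{n+1}^\top\alpha=1,\qquad\|\alpha\|_1\le3.\tag{5}$$

Let $h$ be a positive integer and $N=3nh+1$. The routine $\operatorname{Hold}(u)$, started at time $t'$, applies $u$ for $N$ steps and records $y_j=c_{t'+jh}$ for $j\in\mathbb I_{[0,3n]}$. It then minimizes $r$ over $(\alpha,\varphi,r)$ subject to (5) and returns $(\varphi,r)$. This is a linear program with $n+3$ unknowns. Ties are broken by least Euclidean norm.

**Assumption 4:** The sampling interval satisfies $\rho^h\le1/(2n+1)$.

---

**Algorithm 1: Square-Root Probing**

Given $n$, $h$ and a gain $\gamma>0$, set $v_0=0$ and $a_0=\tau_0=1$. In round $k=0,1,\dots$, draw $\omega_k$ independently and uniformly from the unit sphere in $\mathbb R^m$, and compute
$$(\varphi_k,r_k)=\operatorname{Hold}(v_k)\tag{6}$$
$$(\varphi_k',r_k')=\operatorname{Hold}(v_k+a_k\omega_k)\tag{7}$$
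$$v_{k+1}=\Pi\big(v_k-a_k\operatorname{sgn}(\varphi_k'-\varphi_k)\,\omega_k\big)\tag{8}$$
$$s_k=\gamma\,(|\varphi_k'-\varphi_k|+r_k')\tag{9}$$
$$\tau_{k+1}=\min\{\tau_k+1,\ s_k^{-1/3}\}\tag{10}$$
$$a_{k+1}=\max\{0.99\,a_k,\ \sqrt{s_k},\ \tau_{k+1}^{-2}\}\tag{11}$$
with the convention $0^{-1/3}=\infty$.

---

In (6)–(8), the algorithm estimates the steady-state cost at the operating point $v_k$ and at a random neighbor, and moves in the direction that appears to descend. The estimates must be accurate to order $a_k^2$. Waiting for the transient to decay that far would take about $\log(1/a_k)$ steps. The following lemma shows that $N$ steps are enough.

**Lemma 1:** Let Assumption 4 hold, and let $\bar y_j=\bar\varphi+q^\top A^{jh}\chi$, where $A\in\mathbb R^{n\times n}$, $\|A\|\le\rho$, and $q,\chi\in\mathbb R^n$.

(i) If $\|y-\bar y\|_\infty\le\epsilon$, the linear program returns $r\le3\epsilon$ and $|\varphi-\bar\varphi|\le54\epsilon$.

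(ii) Let $y^+$ and $y^-$ be any sequences with steady-state values $\varphi^\pm$ and residuals $r^\pm$. If $\|y^+-y^--\bar y\|_\infty\le\epsilon$, then
$$|\varphi^+-\varphi^--\bar\varphi|\le9(r^++r^-)+27\epsilon.$$

See Appendix A for the proof. Part (ii) is the reason for including the residual in (9). A disturbance may ruin the estimate $\varphi_k'$. However, it is fixed in advance, so it cannot hide a large slope from $s_k$ for both $\omega_k$ and $-\omega_k$.

The square root in (11) balances two requirements. A large response $s_k$ is caused either by a true slope, in which case (8) makes progress, or by a change of the system, which counts towards $V_T$. Either cause pays for a next probe of cost $a_{k+1}^2\approx s_k$. At the same time, under a slope $g$ the amplitude roughly follows $a\mapsto\sqrt{\gamma|g|a}$. This halves $\log(\gamma|g|/a)$ in each round, so a tiny amplitude recovers in about $\log\log(1/a)$ rounds. The clock (10) keeps the amplitude from decaying faster than polynomially in quiet periods.

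## IV. REGRET ANALYSIS

As in [1], the dynamic regret is $\mathcal R=\sum_{t=0}^{T-1}c_t-J^*$. Expectations refer to the random draws of the controller.

**Theorem 1:** Let Assumptions 1, 2 and 4 hold. There is $\bar\gamma>0$, depending only on $n,h,\rho,l$, with the following property. For $\gamma\in(0,\bar\gamma]$, every $T\ge1$ and every $V\ge\max\{1,V_T\}$, Algorithm 1 keeps $u_t\in\mathcal U$ and satisfies
$$\mathbb E\sum_{t=0}^{T-1}\|z_t-\zeta_t\|^2\le CV\big(m+\Lambda(T/V)\big).\tag{12}$$
If Assumption 3 holds as well, then
$$\mathbb E\,\mathcal R\le CV\big(m+\Lambda(T/V)\big).\tag{13}$$
The constant $C$ depends only on $n,h,\rho,l,\mu,\gamma$.

Appendix B contains the proof. It also shows that $z_t-\zeta_t\to0$ almost surely if $\sum_td_t<\infty$. Under persistent change $d_t\le d$, the long-run average of the expected regret is at most $Cd(m+\Lambda(1/d))$.

For the converse we use the static plants and the fixed cost
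$$y_t=b_t^\top u_t+w_t,\qquad L(u,y)=\tfrac12\|u\|^2+\tfrac12(y-1)^2,\tag{14}$$
with $\|b_t\|\le1$ and $|w_t|\le\frac12$. With $f_t=0$ and $\ell_t(x,u)=L(u,b_t^\top u+w_t)$, they satisfy Assumptions 1–3 for $l=9$ and $\mu=1$.

**Theorem 2:** There is an absolute constant $\kappa>0$ such that the following holds for $m\ge1$ and $30\le V\le T$. Consider controllers that know $L$, $V$ and $T$, and measure $y_t$ after choosing $u_t$.

(i) For every randomized controller, some plant (14) with $V_T\le V$ gives
$$\mathbb E\,\mathcal R\ge\kappa\min\big\{T,\ V(m+\Lambda(T/V))\big\}.$$

(ii) For every deterministic controller, some plant (14) with $V_T\le V$ gives $\mathcal R\ge\kappa V^{2/3}T^{1/3}$.

This is proved in Appendix C. Since $\mathcal R\le2lT$ always holds, the two theorems determine the minimax regret. For fixed $n$, $\rho$, $l\ge9$ and $\mu\le1$, and for $30\le V\le T$, it is
$$\Theta\Big(\min\big\{T,\ V\big(m+\Lambda(T/V)\big)\big\}\Big).$$
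In particular, a horizon-free bound like that of [1] is impossible once the plant itself may change, even if the cost function is fully known.

## V. APPLICATION TO LINEAR SYSTEMS

Consider the plant of [1] with a bounded disturbance $w_t$,
$$x_{t+1}=Ax_t+B\hat u_t+w_t,\qquad y_t=Cx_t+D\hat u_t.$$
Let the costs $L_t(\hat u,y)$ be uniformly smooth and strongly convex, with $L_t(0)$ and $\nabla L_t(0)$ uniformly bounded. Their minimizers need not be equilibria. We apply $\hat u_t=K\psi_t+Ru_t$, where $\psi_t$ stacks finitely many past values of $(\hat u,y)$, $K$ is any stabilizing gain, and $R>0$ is a scale. If $A$ is Schur, we take $K=0$ and no output measurement is needed. Otherwise $K$ may come from a rough model or from noisy data, provided that it stabilizes the plant.

Assumptions 1–3 then hold for every sufficiently large $R$. In steady state, $Ru$ is a linear function of $(\hat u,y)$. Hence the affine steady-state map is injective, $\Phi_t$ is uniformly strongly convex, and Assumption 2 holds for large $R$. Assumption 1 holds in suitably scaled Lyapunov coordinates of the closed loop.

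For Assumption 3, note that the average of a periodic trajectory is a steady state. The first-order term of $L_t$ at the optimal steady state therefore sums to zero over a period. By strong convexity, the excess cost dominates a multiple of the summed squared deviations of $(\hat u_j,y_j)$ from that steady state. Since $R(u_j-\eta_t)$ is a fixed linear combination of finitely many of these deviations, Assumption 3 follows.

Thus (13) applies. For large $R$, the benchmark (2) includes all trajectories whose inputs and outputs obey a prescribed bound. If the $L_t$ are translates of one function, as in the simulations of [1], then $V_T$ is at most a constant times the path length of the minimizers plus that of $w_t$. In this case we recover [1, Theorem 2] up to a doubly logarithmic factor, without exact data, without gradients, and without Assumptions 1 and 3 of [1].

## VI. CONCLUSIONS

For stable nonlinear time-varying plants with economic costs, cost measurements alone allow regret that is linear in the variation up to a factor $m+\log\log(T/V)$, and this factor cannot be removed. The result has limitations. Persistent random noise is charged through its variation and is not averaged out. Optima on the boundary of the input set are excluded, and unstable plants need a stabilizing feedback. The dependence of the constants on $n$ and $\rho$ has not been optimized, and the algorithm has not been tested numerically.

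## APPENDIX

### A. Proof of Lemma 1

Identify $\alpha$ with the polynomial $p(\sigma)=\sum_{i=0}^n\alpha_i\sigma^i$. Then (5) says that $p(1)=1$, $\|p\|_1\le3$, and $|(p(\sigma)y)_j-\varphi|\le r$ for $j\in\mathbb I_{[0,2n]}$. The coefficient norm $\|\cdot\|_1$ is submultiplicative.

The eigenvalues $\nu_i$ of $A^h$ have modulus at most $1/(2n+1)$. Hence the real polynomial $\bar p(\sigma)=\prod_i(\sigma-\nu_i)/(1-\nu_i)$ satisfies $\bar p(1)=1$ and $\|\bar p\|_1\le(1+1/n)^n<3$. By the Cayley–Hamilton theorem, $\bar p(\sigma)\bar y\equiv\bar\varphi$.

For (ii), let $p^\pm$ be the polynomials belonging to $y^\pm$, and put $P=p^+p^-\bar p$, which has degree at most $3n$. Applying the factor $p^\pm$ first shows $|(P(\sigma)y^\pm)_0-\varphi^\pm|\le9r^\pm$. Applying $\bar p$ first shows $(P(\sigma)\bar y)_0=\bar\varphi$. Since $|(P(\sigma)(y^+-y^--\bar y))_0|\le27\epsilon$, part (ii) follows.

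In (i), the triple $(\bar p,\bar\varphi,3\epsilon)$ is feasible, so $r\le3\epsilon$. Now apply (ii) with $y^+=y$, $y^-=0$ and $\varphi^-=r^-=0$. ∎

### B. Proof of Theorem 1

The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on $n,h,\rho,l$. From Part 3 on they may also depend on $\mu$ and $\gamma$. By causality we may freeze the system from time $T-1$ on. Round $k$ starts at $t_k=2Nk$, and sums over $k$ run over the $K=\lceil T/(2N)\rceil$ rounds that meet the horizon.

The triple $(e_1,0,l)$ is feasible in (5), so Hold returns $r\le l$ and $|\varphi|\le4l$. We take $\bar\gamma\le1/(9l)$. By induction, $s_k\le1$, $\tau_k\ge1$ and $\tau_k^{-2}\le a_k\le1$, and all inputs lie in $\mathcal U$.

By contraction, $\pi_t$ is $l/(1-\rho)$-Lipschitz. Let $[A\ B]=\partial f_t$ and $(q_x,q_u)=\nabla\ell_t$, evaluated at $(\pi_t(u),u)$. Taylor expansion of the steady-state equation gives
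$$\begin{gathered}\nabla\Phi_t(u)=q_u+B^\top(I-A)^{-\top}q_x,\\ \Phi_t(u')=\Phi_t(u)+\nabla\Phi_t(u)^\top(u'-u)+O(\|u'-u\|^2).\end{gathered}\tag{15}$$
For $t'\le t$ and $d=\sum_{i=t'}^{t-1}d_i$, we have pointwise
$$\begin{gathered}\|\pi_t-\pi_{t'}\|+|\Phi_t-\Phi_{t'}|\le Cd,\\ \|\partial f_t-\partial f_{t'}\|+\|\nabla\ell_t-\nabla\ell_{t'}\|\le C\sqrt d.\end{gathered}\tag{16}$$
The first bound follows from contraction. The second is trivial unless $0<d<1$. In that case, let $F$ be $f_t-f_{t'}$ or $\ell_t-\ell_{t'}$, and let $z\in\mathcal Z$. The convex set $\mathcal Z$ contains the unit ball, and hence the ball of radius $\sqrt d$ around $z'=(1-\sqrt d)z$. Taylor's formula on this ball gives $\sqrt d\,\|\partial F(z')\|\le(2+l)d$. Finally, $\|\partial F(z)-\partial F(z')\|\le6l\sqrt d$.

We first analyze a single round. We then bound the total probing effort along every sample path, and show that the amplitude quickly catches up with the optimality gap. The last part makes the comparison with (2).

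#### Part 1 (Estimation Error)

Fix a round $k$ and let $\bar z=(\bar x,v_k)$ with $\bar x=\pi_{t_k}(v_k)$. Let $A,B,q_x,q_u$ be the derivatives of $f_{t_k}$ and $\ell_{t_k}$ at $\bar z$. Define
$$g_k=\nabla\Phi_{t_k}(v_k),\qquad\Delta_k=\Phi_{t_k}(v_k)-\Phi_{t_k}^*,\qquad\xi_k=\|x_{t_k}-\bar x\|,$$
$$D_k=\sum_{t=t_k}^{t_{k+1}-1}d_t,\qquad E_k=a_k^2+\xi_k^2+D_k.$$
During the round, $\|x_{t+1}-\bar x\|\le\rho\|x_t-\bar x\|+la_k+D_k$. Moreover, $D_k\le C$, $\rho^{2N}\le\frac13$ and $\|v_{k+1}-v_k\|\le a_k$. Together with (16), this gives
$$\|z_t-\bar z\|^2\le CE_k\quad(t_k\le t<t_{k+1}),\qquad\xi_{k+1}^2\le\tfrac12\xi_k^2+C(a_k^2+D_k).\tag{17}$$

Suppose that, during a hold starting at $t'$, two sequences satisfy
$$\tilde x_{t+1}=A\tilde x_t+B\tilde u+O(\epsilon),\qquad\tilde c_t=q_x^\top\tilde x_t+q_u^\top\tilde u+O(\epsilon)\tag{18}$$
for a constant $\tilde u$. Solving the recursion and using (15) yields
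$$\tilde c_t=g_k^\top\tilde u+q_x^\top A^{t-t'}\chi+O(\epsilon),\qquad\chi=\tilde x_{t'}-(I-A)^{-1}B\tilde u.$$
This is the form required in Lemma 1, and we use it twice.

First, take $\tilde x_t=x_t-\bar x$ and $\tilde c_t=c_t-\Phi_{t_k}(v_k)$. By Taylor's formula and (17), relation (18) holds with $\epsilon=E_k$. Here $\tilde u=0$ in the first hold and $\tilde u=a_k\omega_k$ in the second. Lemma 1(i) gives
$$|\varphi_k'-\varphi_k-a_kg_k^\top\omega_k|+r_k'\le CE_k.\tag{19}$$

Second, fix the past and a unit vector $\omega$. Let $z_t^\pm$, $c_t^\pm$, $\varphi^\pm$ and $s_k(\pm\omega)$ be the results of the second hold for $\omega_k=\pm\omega$. Both trajectories start from the same state and obey the same maps $f_t$, so $\|z_t^+-z_t^-\|\le Ca_k$. By (16) and (17), the derivatives of $f_t$ and $\ell_t$ on the segment from $z_t^-$ to $z_t^+$ differ from $[A\ B]$ and $(q_x,q_u)$ by $O(\sqrt{E_k})$.

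Hence $\tilde x_t=x_t^+-x_t^-$ and $\tilde c_t=c_t^+-c_t^-$ satisfy (18) with $\tilde u=2a_k\omega$ and $\epsilon=a_k\sqrt{E_k}$. The value $\varphi_k$ does not depend on $\omega_k$, and $|\varphi^+-\varphi^-|\le|\varphi^+-\varphi_k|+|\varphi^--\varphi_k|$. Lemma 1(ii) therefore gives
$$2a_k|g_k^\top\omega|\le\frac9\gamma\big(s_k(\omega)+s_k(-\omega)\big)+C_0a_k\sqrt{E_k}.\tag{20}$$
The error in (20) is proportional to $a_k$, so the inequality remains informative when the disturbance is much larger than the probe.

#### Part 2 (Probing Effort)

By (9) and (19),
$$\operatorname{sgn}(\varphi_k'-\varphi_k)\,a_kg_k^\top\omega_k\ge s_k/\gamma-CE_k.$$
By the last condition in Assumption 2, $\Pi$ does not increase $\Phi_{t_k}$. Thus (8), (15) and (16) imply
$$\Delta_{k+1}\le\Delta_k-s_k/\gamma+C_1E_k.\tag{21}$$
Since $0\le\Delta_k\le2l$, we obtain $\sum_ks_k\le\gamma(2l+C_1\sum_kE_k)$.

By (10), $\tau_k$ equals either $k+1$ or $s_j^{-1/3}+k-1-j$ for some $j<k$. For $0<s\le1$,
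$$\sum_{i\ge0}(s^{-1/3}+i)^{-4}\le s^{4/3}+s/3\le2s.$$
Hence $\sum_k\tau_{k+1}^{-4}\le2+2\sum_ks_k$. Now sum the inequality $a_{k+1}^2\le0.99^2a_k^2+s_k+\tau_{k+1}^{-4}$ and the recursion in (17). Since $V\ge1$, this gives $\sum_kE_k\le C_2(V+\sum_ks_k)$.

The constants $C_1$ and $C_2$ do not depend on $\gamma$. With $\bar\gamma=\min\{1/(9l),1/(2C_1C_2)\}$, the bounds on $\sum_ks_k$ and $\sum_kE_k$ combine to
$$\sum_kE_k\le CV\quad\text{on every sample path.}\tag{22}$$

#### Part 3 (Tracking Error)

Let $G_k=\kappa_0\Delta_k/m$ with $\kappa_0=\min\{2\mu\gamma^2/36^2,\,1/(2l)\}$. Then $G_k\le1$, and (4) gives $\sqrt{G_k}\le\gamma\|g_k\|/(36\sqrt m)$. Put $C_3=\max\{e^2,C_0^2\}$. The quantities $g_k,G_k,E_k,a_k,\tau_k$ are measurable with respect to the $\sigma$-field $\mathcal F_k$ generated by $\omega_0,\dots,\omega_{k-1}$.

Call round $k$ *successful* if $s_k\ge a_k\sqrt{G_k}$. We claim that
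$$G_k\ge C_3E_k\quad\Longrightarrow\quad\mathbb P(\text{round }k\text{ is successful}\mid\mathcal F_k)\ge\tfrac3{32}.\tag{23}$$
For uniform $\omega$, the variable $Z=(g_k^\top\omega)^2/\|g_k\|^2$ has mean $1/m$ and second moment $3/(m(m+2))$. The Paley–Zygmund inequality states that $\mathbb P(Z\ge\frac14\mathbb EZ)\ge\frac9{16}(\mathbb EZ)^2/\mathbb EZ^2$. So the symmetric set on which $|g_k^\top\omega|\ge\|g_k\|/(2\sqrt m)$ has measure at least $3/16$.

The premise of (23) gives $C_0\sqrt{E_k}\le\|g_k\|/(2\sqrt m)$. On the symmetric set, (20) then yields
$$\max\{s_k(\omega),s_k(-\omega)\}\ge\frac{\gamma a_k\|g_k\|}{36\sqrt m}\ge a_k\sqrt{G_k}.$$
At least half of that set therefore leads to success, which proves (23).

Let $\delta=1/(e^e+T/V)$, so that $\delta K\le V$ and $\log\log(1/\delta)=\Lambda(T/V)=:\Lambda$. We call round $k$

- *idle* if $G_k<\max\{C_3E_k,\delta\}$,
- *cold* if it is not idle and $\tau_k\ge\delta^{-2}$,
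- *warm* otherwise.

We first count the cold rounds. The quantity $\Psi_k=\log\max\{\tau_k,1/\delta\}$ always satisfies $\Psi_{k+1}\le\Psi_k+\delta$. In a successful cold round, $s_k\ge\tau_k^{-2}\delta^{1/2}\ge\tau_k^{-9/4}$, and so $\max\{\tau_{k+1},1/\delta\}\le\tau_k^{3/4}$. Since $\log\tau_k\ge4$, this gives $\Psi_{k+1}\le\Psi_k-1$. As $\Psi_K\ge\Psi_0$, at most $\delta K\le V$ cold rounds are successful. By (23), the expected number of cold rounds is at most $11V$. Using (22) for the idle rounds, we get
$$\mathbb E\sum_{k\text{ not warm}}G_k\le CV.\tag{24}$$

For the warm rounds, let $\hat a_k=\max\{a_k,\delta^4\}$ and define the potential
$$W(G,a)=G\log\big(1+\log^+(G/a^2)\big).$$
We have $\hat a_{k+1}\ge0.99\,\hat a_k$ and $-2\log0.99<1/40$. Hence, in every round,
$$W(G_k,\hat a_{k+1})-W(G_k,\hat a_k)\le G_k/40.\tag{25}$$
In a warm round, $\hat a_k=a_k$ and $X:=\log(G_k/a_k^2)\ge\log C_3\ge2$. If the round is successful, then $\hat a_{k+1}^2\ge a_k\sqrt{G_k}$, so $\log^+(G_k/\hat a_{k+1}^2)\le X/2$. The left side of (25) is then at most
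$$-G_k\log\frac{1+X}{1+X/2}\le-G_k\log\tfrac32\le-0.4\,G_k.$$
By (23), its conditional expectation in a warm round is at most $(\frac1{40}-0.4\cdot\frac3{32})G_k=-G_k/80$.

For $a\ge\delta^4$, the function $W(\cdot,a)$ is nondecreasing on $[0,1]$, with Lipschitz constant at most $1+\log(1+8\log(1/\delta))\le C\Lambda$. Hence (21) gives
$$W(G_{k+1},\hat a_{k+1})-W(G_k,\hat a_{k+1})\le C\Lambda E_k/m.$$
Since $W\ge0$ and $W(G_0,\hat a_0)=0$, summation and (22) yield
$$\frac1{80}\,\mathbb E\sum_{k\text{ warm}}G_k\le\frac1{40}\,\mathbb E\sum_{k\text{ not warm}}G_k+\frac{C\Lambda V}m.$$
Together with (24), this proves
$$\mathbb E\sum_k\Delta_k\le CV(m+\Lambda).\tag{26}$$

With $t',t,d$ as in (16), inequality (4) gives $\frac\mu2\|\eta_t-\eta_{t'}\|^2\le2\max|\Phi_t-\Phi_{t'}|$. Since $\mathcal Z$ is bounded, (16) then implies
$$\|\zeta_t-\zeta_{t'}\|^2\le Cd.\tag{27}$$
For $t$ in round $k$, (4), (17) and (27) give $\|z_t-\zeta_t\|^2\le C(E_k+\Delta_k)$. Now (12) follows from (22) and (26).

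If $\sum_td_t<\infty$, the argument applies to all horizons with one $V$ and without freezing. Then $E_k\to0$, and $\Delta_k$ converges by (21) and (22). By (26), its limit is almost surely zero.

#### Part 4 (Optimal Trajectory in Hindsight)

Let $\lambda_t=(I-A)^{-\top}q_x$, now with the derivatives of $f_t$ and $\ell_t$ taken at $\zeta_t$. Then $\|\lambda_t\|\le C$, and $\|\lambda_t-\lambda_{t'}\|\le C\sqrt d$ by (16) and (27). Define the rotated cost
$$\tilde\ell_t(z)=\ell_t(z)-\Phi_t^*+\lambda_t^\top(f_t(z)-x).$$
Since $\nabla\Phi_t(\eta_t)=0$, (15) shows that $\tilde\ell_t$ and its gradient vanish at $\zeta_t$. Hence
$$|\tilde\ell_t(z)-\tilde\ell_t(z')|\le C\big(\|z-\zeta_t\|+\|z'-\zeta_t\|\big)\|z-z'\|.\tag{28}$$

Take any trajectory of (1) and put $\varepsilon_t=\|z_t-\zeta_t\|$. Summation by parts gives
$$\sum_{t=0}^{T-1}\ell_t(z_t)=\Omega+\sum_{t=0}^{T-1}\tilde\ell_t(z_t)+\sum_{t=1}^{T-1}(\lambda_t-\lambda_{t-1})^\top(x_t-\theta_t)+O(1).\tag{29}$$
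Here $\Omega=\sum_{t=0}^{T-1}\big(\Phi_t^*-\lambda_t^\top(\theta_{t+1}-\theta_t)\big)$ is the same for all trajectories. The last sum in (29) is at most $C(V\sum_t\varepsilon_t^2)^{1/2}$ in absolute value. By (12) and (28), the expected cost of Algorithm 1 is therefore at most $\Omega+CV(m+\Lambda)$.

It remains to show that, for some constant $\kappa_1>0$, every trajectory satisfies
$$\sum_{t=0}^{T-1}\tilde\ell_t(z_t)\ge\kappa_1\sum_{t=0}^{T-1}\varepsilon_t^2-CV.\tag{30}$$
Indeed, (29) and Young's inequality then give $J^*\ge\Omega-CV$, which proves (13).

We begin with a frozen system and drop its time index. Let $z_0',\dots,z_{M-1}'$ be a trajectory with $x_0'=\theta$, continued afterwards with the input $\eta$. Repeat its first $P>M$ inputs periodically. By contraction, this input has a periodic trajectory, and its initial state is within $2\rho^{P-M}$ of $\theta$. Its $j$th state is thus within $2\rho^{P-M+j}$ of $x_j'$ for $j<P$. The multiplier terms cancel over a period, so Assumption 3 and $P\to\infty$ give
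$$\sum_{j\ge0}\tilde\ell(z_j')\ge\frac\mu2\sum_{j<M}\|u_j'-\eta\|^2.$$
By (28), the terms with $j\ge M$ sum to at most $C\|x_M'-\theta\|^2\le C\|z_{M-1}'-\zeta\|^2$. Moreover, $\|x_{j+1}'-\theta\|\le\rho\|x_j'-\theta\|+l\|u_j'-\eta\|$ implies $\sum_{j<M}\|z_j'-\zeta\|^2\le C\sum_{j<M}\|u_j'-\eta\|^2$. Therefore
$$\sum_{j<M}\tilde\ell(z_j')\ge\kappa_2\sum_{j<M}\|z_j'-\zeta\|^2-C\|z_{M-1}'-\zeta\|^2,\tag{31}$$
with $\kappa_2>0$ and $C$ independent of $M$.

Now consider a window $I=\mathbb I_{[t',t'']}$ of at most $M$ steps, and put $d_I=\sum_{t\in I}d_t$. Let $z_t'$ be the trajectory of the system frozen at $t'$ that starts from $x_{t'}'=\theta_{t'}$ and uses the inputs $u_t$. Set
$$\varepsilon_t'=\|z_t'-\zeta_{t'}\|,\qquad\beta_t=\rho^{t-t'}\varepsilon_{t'}+\sqrt{d_I}.$$
Contraction and boundedness of $\mathcal X$ give $\|z_t-z_t'\|\le C\beta_t$. With (27), this yields $|\varepsilon_t-\varepsilon_t'|\le C\beta_t$. Furthermore,
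$$|\tilde\ell_t(z)-\tilde\ell_{t'}(z)|\le Cd_I+\|\lambda_t-\lambda_{t'}\|\,\|f_{t'}(z)-x\|\le Cd_I+C\sqrt{d_I}\,\|z-\zeta_{t'}\|.$$
Combining this with (28), we get $|\tilde\ell_t(z_t)-\tilde\ell_{t'}(z_t')|\le C\beta_t(\beta_t+\varepsilon_t')$. Since $\sum_{t\in I}\beta_t^2\le C(\varepsilon_{t'}^2+Md_I)$, (31) and Young's inequality give
$$\sum_{t\in I}\tilde\ell_t(z_t)\ge2\kappa_1\sum_{t\in I}\varepsilon_t^2-C_4\big(\varepsilon_{t'}^2+\varepsilon_{t''}^2+Md_I\big),\tag{32}$$
with $\kappa_1>0$ and $C_4$ independent of $M$.

For $i\in\mathbb I_{[0,M-1]}$, cut $\mathbb I_{[0,T-1]}$ before every $t\equiv i\pmod M$. Sum (32) over the resulting windows and average over $i$. Each time other than $0$ and $T-1$ is a left endpoint for exactly one $i$ and a right endpoint for exactly one $i$. We obtain
$$\sum_t\tilde\ell_t(z_t)\ge(2\kappa_1-2C_4/M)\sum_t\varepsilon_t^2-C-C_4MV.$$
The choice $M=\lceil2C_4/\kappa_1\rceil$ gives (30). ∎

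### C. Proof of Theorem 2

For the plants (14), $\eta_t=(1-w_t)b_t/(1+\|b_t\|^2)$, and
$$\mathcal R\ge\frac12\sum_t\|u_t-\eta_t\|^2,\qquad d_t\le7\big(\|b_{t+1}-b_t\|+|w_{t+1}-w_t|\big).\tag{33}$$
Parts 1 and 2 construct random plants with $V_T\le V$ surely, and bound the expected regret of every deterministic controller. Averaging over the controller's random seed extends the bounds to randomized controllers. The larger of the two bounds gives (i).

#### Part 1 (Input Dimension)

Let $J=\min\{T,\lceil m/2\rceil\}$, and take $M=\min\{\lfloor T/J\rfloor,\lfloor V/14\rfloor\}$ blocks of $J$ steps. In each block, $w_t=0$ and $b_t=b$ is an independent uniform unit vector. The last vector is kept until the end, so $V_T\le V$.

After $j$ steps of a block, the controller knows at most the projection of $b$ onto an adaptively chosen $j$-dimensional subspace. If its inputs are linearly dependent, we reveal additional directions. By induction and rotation invariance, the remaining component $b^\perp$ is conditionally uniform on a sphere in the orthogonal complement. The next step removes a fraction $1/(m-j)$ of $\|b^\perp\|^2$ in expectation. Hence $\mathbb E\|b^\perp\|^2=1-j/m\ge\frac12$ for $j<J$.

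Since $\eta_t=b/2$, we get $\mathbb E\|u_t-\eta_t\|^2\ge\frac18$. Therefore
$$\mathbb E\,\mathcal R\ge MJ/16\ge\tfrac1{16}\min\{T/2,\ mV/56\}.$$

#### Part 2 (Horizon)

If $T/V<16^4$, then $\Lambda(T/V)$ is bounded and Part 1 suffices. Otherwise, let $J\ge1$ be the largest integer such that $Q=16J^2$ satisfies $Q^{4^J}\le T/V$. By maximality, $\Lambda(T/V)=O(J)$ with an absolute constant. For $j\in\mathbb I_{[0,J]}$, put
$$\beta_j=Q^{-4^{J-j}},\qquad p_j=\beta_0/\beta_j.$$
Then $\beta_{j-1}=\beta_j^4$, $\beta_j\le1/Q$ and $p_J=Q\beta_0$.

The construction hides rare changes of the gain behind bursts of growing noise, most of which are false alarms. A block has steps $j\in\mathbb I_{[1,J]}$ and is drawn independently of the other blocks, as follows.

- Draw a depth $\Gamma\in\mathbb I_{[0,J]}$ with $\mathbb P(\Gamma\ge j)=p_j$.
- For $j\le\Gamma$, draw $w_j$ independently and uniformly from $[-\beta_j,\beta_j]$. For $j>\Gamma$, set $w_j=0$.
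- If $\Gamma=J$, toss an independent fair coin to choose $b=e_1$ or $b=0$ for the whole block. If $\Gamma<J$, set $b=0$.

By (33), a block adds at most $\nu=14(\|b\|+\sum_j|w_j|)$ to $V_T$. We have $\nu\le15$ and $\mathbb E\nu\le14(p_J/2+J\beta_0)\le14p_J$.

We use $M=\lceil V/(56p_J)\rceil$ blocks. They fit into the horizon because $MJ\le VJ/p_J\le V/\beta_0\le T$. We set $(b_t,w_t)=0$ after the last block, or as soon as the values $\nu$ of the completed blocks sum to more than $V/2$. Then $V_T\le V/2+15\le V$. By Markov's inequality, each block is played with probability at least $\frac12$.

Consider a block that is played, and condition on the earlier ones. The first input coordinate $\upsilon_j=e_1^\top u_j$ is a function of $y_1,\dots,y_{j-1}$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the outputs given $\Gamma=J$ together with $b=0$ and $b=e_1$, respectively. Put
$$S=\sum_{j=1}^J\mathbb E_0[\upsilon_j^2]/\beta_j^2.$$

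Suppose first that $S\ge1/(4J)$. The event $\{\Gamma\ge j-1,\ b=0\}$ has probability at least $p_{j-1}/2$. Given this event, $\eta_j=0$ and $(y_1,\dots,y_{j-1})$ is distributed as under $\mathbb P_0$. Since $p_{j-1}=\beta_0/\beta_j^4\ge Qp_J/\beta_j^2$, the expected regret in the block is at least
$$\frac14\sum_jp_{j-1}\mathbb E_0[\upsilon_j^2]\ge\frac14Qp_JS\ge Jp_J.$$

Suppose now that $S<1/(4J)$. Given equal histories, the laws of $y_j$ under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance at most $|\upsilon_j|/(2\beta_j)$. Coupling step by step and applying the Cauchy–Schwarz inequality gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\sum_j\frac{\mathbb E_0|\upsilon_j|}{2\beta_j}\le\frac12\sqrt{JS}\le\frac14.$$
Also, $\mathbb P_0(|\upsilon_j|\ge\frac18)\le64\beta_j^2S\le\frac1{16}$. Hence $\mathbb P_1(|\upsilon_j|<\frac18)\ge\frac12$ for every $j$. The event $b=e_1$ has probability $p_J/2$ and implies $e_1^\top\eta_j\ge\frac14$. So the expected regret in the block is at least $Jp_J/512$.

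In both cases a played block contributes at least $Jp_J/512$. Thus $\mathbb E\,\mathcal R\ge MJp_J/1024\ge VJ/(56\cdot1024)$, which is at least a constant times $V\Lambda(T/V)$.

#### Part 3 (Deterministic Controllers)

Let $M=\lfloor V^{2/3}T^{1/3}/25\rfloor\le T/25$. If $M=0$, then (ii) follows from (i), so assume $M\ge1$. Let $\upsilon_t=e_1^\top u_t$ be produced by the controller when all outputs are zero. If $\sum_t\upsilon_t^2\ge M$, the plant $(b_t,w_t)=0$ gives $\mathcal R\ge M/2$.

Otherwise, one of $\lfloor T/M\rfloor$ disjoint intervals $I$ of length $M$ satisfies $\sum_I\upsilon_t^2\le2M^2/T$. Then
$$\Sigma:=\sum_I|\upsilon_t|\le(2M^3/T)^{1/2}\le V/84.$$
The number of $t\in I$ with $|\upsilon_t|>\frac12$ is at most $2\Sigma$, and also at most $8M^2/T\le M/2$. At the other times in $I$, set $(b_t,w_t)=(e_1,-\upsilon_t)$. At all remaining times, set $(b_t,w_t)=0$.

By induction, the outputs are again all zero, so the controller produces the same inputs. By (33), $V_T\le14(1+3\Sigma)\le V$. At no fewer than $M/2$ times we have $e_1^\top\eta_t-\upsilon_t=(1-\upsilon_t)/2\ge\frac14$. Hence $\mathcal R\ge M/64$, which proves (ii). ∎

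## REFERENCES

[1] M. Nonhoff and M. A. Müller, "Data-driven online convex optimization for control of dynamical systems," in *Proc. 60th IEEE Conf. Decision and Control*, 2021.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[3] M. Nonhoff and M. A. Müller, "Online convex optimization for data-driven control of dynamical systems," *IEEE Open J. Control Systems*, vol. 1, 2022.

[4] M. Nonhoff, M. T. Al Torshan, and M. A. Müller, "Robust control of constrained linear systems using online convex optimization and a reference governor," arXiv:2601.23160, 2026.

[5] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, 2000.

[6] C. T. Yilmaz, M. Diagne, and M. Krstić, "Exponential and prescribed-time extremum seeking with unbiased convergence," arXiv:2401.00300, 2024.

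[7] D. Bhattacharjee and K. Subbarao, "Extremum seeking control with attenuated steady-state oscillations," *Automatica*, vol. 125, 2021.

[8] Z. He, S. Bolognani, J. He, F. Dörfler, and X. Guan, "Model-free nonlinear feedback optimization," *IEEE Trans. Automatic Control*, vol. 69, 2024.

[9] G. Robert and G. Bianchin, "Direct search methods for online nonconvex optimization under inexact bandit feedback," arXiv:2608.08979, 2026.

[10] G. Robert and G. Bianchin, "A one-point direct-search method for online nonconvex optimization with zeroth-order feedback," arXiv:2612.32196, 2026.

[11] P. Zhao and L. Zhang, "Improved analysis for dynamic regret of strongly convex and smooth functions," in *Proc. Learning for Dynamics and Control*, 2021.

[12] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, vol. 63, 2015.

[13] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan, "Non-stationary bandit convex optimization: A comprehensive study," arXiv:2506.02980, 2025.

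[14] X. Zhang, "Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs," arXiv:2610.26116, 2026.

[15] D. Shanks, "Non-linear transformations of divergent and slowly convergent sequences," *J. Mathematics and Physics*, vol. 34, 1955.

[16] D. Scieur, A. d'Aspremont, and F. Bach, "Regularized nonlinear acceleration," in *Advances in Neural Information Processing Systems*, 2016.

[17] J.-H. Metsch, J. Neuhauser, J. Jouffroy, T.-M. Laleg-Kirati, and J. Reger, "Accelerating extremum seeking convergence by Richardson extrapolation methods," arXiv:2203.11696, 2022.

[18] E. H. Bergou, E. Gorbunov, and P. Richtárik, "Stochastic three points method for unconstrained smooth minimization," *SIAM J. Optimization*, vol. 30, 2020.

[19] R. Suttner and S. Dashkovskiy, "Exponential stability for extremum seeking control systems," *IFAC-PapersOnLine*, vol. 50, 2017.

[20] M. Diehl, R. Amrit, and J. B. Rawlings, "A Lyapunov function for economic optimizing model predictive control," *IEEE Trans. Automatic Control*, vol. 56, 2011.

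[21] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *Proc. IEEE Symp. Foundations of Computer Science*, 2003.

[22] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," in *Proc. Conf. Learning Theory*, 2013.

[23] M. A. Müller, D. Angeli, and F. Allgöwer, "On necessity and robustness of dissipativity in economic model predictive control," *IEEE Trans. Automatic Control*, vol. 60, 2015.
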